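# Half the Model Dimension: The Asymptotic Storage Capacity of Spark FFN on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spark Transformer activates 8% of the neurons in its feed-forward networks (FFN) and nearly matches a dense model with the same number of parameters. Since FFNs serve as associative memories, this raises the question of how much a sparse FFN can store.

This paper determines the asymptotic capacity of a single layer. Consider a Spark FFN with statistical top-$k$, model dimension $d\to\infty$, width $N\ge 2d$, and at most $k=\Omega(d)$ active neurons per stored input. Assume that the inputs are independent Gaussian vectors and that both parts of the input split have dimension at least $\log^8N$. For almost every choice of real targets, the layer can store
$$(1+o(1))\,\frac{Nd}{d-\min\{k,\,d/2\}}$$
input–target pairs, and no more. Sparsity therefore costs no capacity exactly when $k\ge(1/2-o(1))d$, whatever the width. At the aspect ratio of Spark Transformer, this threshold is 8.3% of the neurons. For a gated FFN it is $2d/3$ neurons. The law also holds in bits: targets in a suitable fixed cube, which can be centered at the origin when $N/d\to\infty$, are stored to $b$ bits using weights of $b+O(\log^2N)$ bits.

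## 1 Introduction

Most parameters of a large Transformer sit in its FFNs, and reading them for every token accounts for much of the cost of decoding. *Activation sparsity* lowers this cost by using only a few neurons per token. It appears by itself in trained ReLU models (Li et al., 2023), and it can also be imposed. Spark Transformer (You et al., 2025) imposes it with a low-rank predictor followed by *statistical top-$k$*, a threshold computed from the mean and standard deviation of the predicted scores.

You et al. report two findings that lack a theoretical account. At an unchanged parameter count, activating 8% of the neurons costs almost no quality. Yet the same percentage, imposed on the usual gated FFN, costs noticeably more. Since FFNs act as memories (Geva et al., 2021), we ask:

> *How many neurons must be active for an FFN to make full use of the parameters it has?*

A count suggests an answer. A layer with $2Nd$ parameters can store at most $2N$ targets in $\mathbb R^d$. Half of its parameters are in the first layer, and they affect the outputs only through the $k$ nonzero activations of each input. Using all of them requires $2Nk\ge Nd$, that is, $k\ge d/2$.

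Three obstacles stand between this count and a theorem. ***(Challenge #1)** The active sets cannot be chosen freely.* They come from a low-rank linear map and a threshold that couples all neurons. ***(Challenge #2)** The activation values cannot be chosen freely either.* Nearly every first-layer weight must be used, while each neuron stays off on most inputs. ***(Challenge #3)** A Jacobian of full rank only solves the problem locally.* The standard passage to arbitrary targets doubles the width (Bubeck et al., 2020; Madden and Thrampoulidis, 2024), and a factor of two is the entire effect that we want to measure.

**Contributions.** We prove that the count is asymptotically attained at every sparsity level $k=\Omega(d)$ (Theorems 2.1 and 2.2). The result is for one layer, Gaussian inputs, $N\ge2d$, and input parts of dimension at least $\log^8N$. It uses statistical top-$k$ with its standard Gaussian quantile. Under these assumptions:

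- Spark FFN reaches the parameter-count bound at $k=d/2$, while a gated FFN needs $k=2d/3$.
- A predictor of polylogarithmic rank is enough for full capacity.
- The same law holds for quantized weights at high precision, with targets ranging over a fixed cube.

The construction plants a sparse pattern in a Gaussian predictor without disturbing its threshold (*Challenge #1*). It compares neurons with a shared reference neuron, which cancels the threshold to first order (*Challenge #2*). The planted pattern then extends a local solution to almost all targets without adding neurons (*Challenge #3*).

## 2 Capacity of Spark FFN

This section defines the layers and states the two main theorems. Proofs are in the Appendix.

### 2.1 Sparse FFN as a Memory

From an input $q\in\mathbb R^d$, a layer takes two parts $x\in\mathbb R^r$ and $x'\in\mathbb R^{r'}$ and computes
$$F(q)=\sum_{i=1}^N v_i\;\sigma\big((\langle a_i,x\rangle-\theta)_+\big)\,\langle w_i,x'\rangle\in\mathbb R^d. \tag{1}$$
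The weights are $a_i$, $w_i$ and $v_i$. The activation $\sigma$ is GELU, SiLU, ReLU or ReLU². Statistical top-$k_0$ sets
$$\theta=\operatorname{mean}+z\cdot\operatorname{std},\qquad \Pr(\mathcal N(0,1)>z)=k_0/N, \tag{2}$$
using the sample mean and sample standard deviation of the $N$ scores $\langle a_i,x\rangle$. A neuron is *active* if its score exceeds $\theta$.

We treat two architectures, distinguished by $\kappa=(r+r')/d$:

- **Spark FFN** ($\kappa=1$): $x$ consists of the first $r$ coordinates of $q$, and $x'$ of the others.
- **Top-$k$ gated FFN** ($\kappa=2$): $x=x'=q$.

Each has $(1+\kappa)Nd$ parameters. Given inputs $q_1,\dots,q_n$, a layer *stores* the table $Y=[y_1,\dots,y_n]\in\mathbb R^{d\times n}$ *with budget $k$* if $F(q_j)=y_j$ and at most $k$ neurons are active on $q_j$, for every $j$. It stores $Y$ *to $b$ bits* if the equalities hold up to an error of $2^{-b}$ in each coordinate. We write $\|\cdot\|_\infty$ for the largest absolute entry and $\log$ for the natural logarithm.

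The capacity per neuron will be
$$c=\frac1{1-\beta},\qquad \beta=\min\Big\{\frac kd,\ \frac{\kappa}{1+\kappa}\Big\}. \tag{3}$$

### 2.2 Upper Bounds

**Theorem 2.1.** *Fix any $n$ inputs, any $N\ge d$, and the parameter $k_0$.*

*(a) If $n>cN$, the tables that can be stored with budget $k$ form a Lebesgue null set.*

*(b) Suppose that the neurons are divided into experts of $e$ neurons each, and that each input uses at most $k/e$ experts, where $e\le k<d$. For any routing rule, the storable tables form a null set if $n>N(d-e)/(d-k)$.*

*(c) Suppose that all weights lie in a fixed set of $2^{b'}$ real numbers. If every table in some cube $\|Y-Y_0\|_\infty\le1$ can be stored to $b$ bits with budget $k$, then $nb\le(1+\kappa)Nb'$. If $k<d$, then also*
$$n\big((d-k)b-d\log_2N\big)\le Ndb'.$$

These are dimension and volume counts. The case $e=1$ of (b) is the bound of Sitharam et al. (2014) on the size of a dictionary for generic data.

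### 2.3 Matching Construction

Our main result shows that statistical top-$k$ attains bounds (a) and (c).

**Theorem 2.2.** *For every $\varepsilon\in(0,1/2)$ there are constants $d_0$ and $C$ such that the following holds. Assume*
$$d\ge d_0,\qquad N\ge2d,\qquad k\ge\varepsilon d,\qquad \min\{r,r'\}\ge\log^8N,\qquad n\le(1-\varepsilon)cN,$$
*and set $k_0=\lfloor(1-\varepsilon/10)\beta d\rfloor$. Draw $q_1,\dots,q_n$ independently from $\mathcal N(0,I_d)$. With probability at least $1-1/N$:*

*(a) Lebesgue-almost every table can be stored with budget $k$.*

*(b) There is a table $Y_0$ such that, for every integer $b\ge1$, every $Y$ with $\|Y-Y_0\|_\infty\le1$ can be stored to $b$ bits with budget $k$. The weights lie in a fixed-point format of at most $b+C\log^2N$ bits that does not depend on $Y$.*

*(c) If $n\le(1-\varepsilon)c(N-d)$, then (a) holds for every table and (b) holds with $Y_0=0$.*

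In (b), the weights are quantized and (1) is evaluated exactly.

**Storage efficiency.** Divide the number of stored real numbers by the number of parameters. Under the assumptions of Theorem 2.2, the best ratio is $c/(1+\kappa)+o(1)$ as $d\to\infty$, where
$$\frac{c}{1+\kappa}=\begin{cases}\dfrac{d}{2\,(d-\min\{k,d/2\})}&\text{for Spark FFN},\\[3mm] \dfrac{d}{3\,(d-\min\{k,2d/3\})}&\text{for top-}k\text{ gated FFN}.\end{cases} \tag{4}$$
By Theorems 2.1(c) and 2.2(b), this is also the best asymptotic ratio of stored bits to weight bits when $b/\log^2N\to\infty$.

**FLOPs per token.** On a stored input, the matrix products of Spark FFN take at most $2rN+4kd$ FLOPs. With $r=\lceil\log^8N\rceil$ and $k=d/2$, full capacity costs $2rN+2d^2$ FLOPs. A dense layer with the same parameters takes $4Nd$ FLOPs, and parameter counting prevents it from storing more than $2N$ pairs.

## 3 Planting a Pattern in Statistical Top-k

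This section reduces Theorem 2.2 to three propositions. Its assumptions are in force throughout, and implied constants depend only on $\varepsilon$. We call a number, vector, matrix or linear map *moderate* if its norm is at most $\exp(O(\log^2N))$.

**Layout.** Put $\delta=\varepsilon/100$. Choose a large integer $\ell$, then a large constant $C_1$, and then $d_0$, all depending only on $\varepsilon$. Let
$$p=\lfloor(1-20\delta)\beta\ell\rfloor,\qquad m=\ell-p.$$
Let $s$ be the least multiple of $m\binom\ell p$ above $C_1\log N$, and put
$$T=\lceil d/s\rceil,\qquad D=sT,\qquad E=\Big\lfloor\frac{N}{(m+1)T}\Big\rfloor.$$
We work with outputs in $\mathbb R^D$ and discard the last $D-d$ coordinates at the end. The neurons are arranged as follows.

- There are $TE$ **groups** of $m+1$ neurons. One neuron of each group is its **reference**, and the other $m$ are its **units**. Leftover neurons are idle, with $w_i=0$ and $v_i=0$.
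- The groups form $T$ **blocks** of $E$ groups. Each block is assigned its own $s$ coordinates of $\mathbb R^D$.
- Each block is cut into consecutive **pages** of $s/m$ groups, hence of $s$ units. The last page may be shorter.
- Each group $g$ owns a set $J_g$ of $\ell$ **slots** for inputs. There are $n_0=\ell TE$ slots in all.

Since $(1-\beta)\ell\le m$ and $m+1\le(1+41\delta)(1-\beta)\ell$, for large $d$ we have
$$(1-42\delta)cN\le n_0\le cN,\qquad mE\ge(1-3\delta)Ns/d>s. \tag{5}$$
Thus the $n$ inputs fit into the slots. The first pages of the blocks own $D\ell/m\le c(d+s)$ slots. Under the assumption of Theorem 2.2(c), the inputs fit into the other slots, by (5) and $N\ge2d$. In that case we place them there.

For an occupied slot, let $\hat x_j=x_j/\|x_j\|$. For the empty slots, let the $\hat x_j$ be orthonormal vectors in extra coordinates appended to $\mathbb R^r$. These coordinates do not affect the scores of actual inputs and are deleted in the final layer.

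### 3.1 Active Sets

Let $I_g$ consist of $J_g$ and all slots owned by the page that follows the page of $g$ in its block, if there is one. This is the pattern that we plant.

**Proposition 3.1.** *Suppose that $|\langle\hat x_j,\hat x_{j'}\rangle|\le\log^{-3}N$ for $j\ne j'$. There are vectors $a_i$ of norm at most $2N$, equal within each group, such that statistical top-$k_0$ has the following properties on the vectors $\hat x_j$.*

*(i) Every slot activates at most $k$ neurons. Every group is active on at most $(1-5\delta)\kappa d$ slots.*

*(ii) Every group $g$ is active on all of $I_g$.*

*(iii) Every score is at least $N^{-4}$ away from its threshold, and every score vector has standard deviation at least $1/2$.*

*(iv) Fix any block and any set $J=J_g$, where $g$ may belong to another block. Some groups of the block can be labelled by $p$-subsets of $J$ so that, for every $p$-subset $P$ and every $j\in P$, at least $s/\binom\ell p$ units with label $P$ are active on $j$.*

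### 3.2 Sparse Factorization

Let $\Omega$ be the set of active pairs (unit, slot) from Proposition 3.1. Call a matrix $A$, with rows indexed by units and columns by slots, *admissible* if it vanishes outside $\Omega$.

**Proposition 3.2.** *(a) Every $Y\in\mathbb R^{D\times n_0}$ outside a proper algebraic subset equals $VA$ for some $V$ and some admissible $A$.*

*(b) There is a moderate $Y_0$, supported on the slots owned by first pages, such that every $Y$ with $\|Y-Y_0\|_\infty\le1$ has such a factorization with $V$ and $A$ moderate.*

Property (iv) divides the work between the two factors. Each output coordinate has $\ell$ values to be matched on $J_g$. The output weights of the $m$ units of $g$ match $m$ of these values, and the activations match the other $p$. This is why the number of pairs per neuron is about $\ell/m\approx c$.

### 3.3 Realization

The last step uses a quantitative form of general position, with $\tau=N^{-5/\delta}$:

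**(G)** All inputs have norm at most $N$. Any set of at most $(1-\delta)r$ of the $x_j$ forms a matrix with least singular value at least $\tau$. The same holds for any set of at most $(1-\delta)r'$ of the $x'_j$.

**Proposition 3.3.** *Assume (G). For every $V$ and every admissible $A$, there is a layer (1) whose output on $q_j$ consists of the first $d$ entries of column $j$ of $VA$, for every occupied slot $j$. Its active sets are those of Proposition 3.1, and all scores are at least $N^{-O(1)}$ away from their thresholds. Its weights are moderate if $V$ and $A$ are.*

## 4 The Law at the Dimensions of Gemma-2

You et al. use $d=2304$. They replace a gated FFN of width $4d$ with a Spark FFN of width $6d$, so both layers have the parameter-count bound of 27,648 pairs. The table evaluates $cN$ for these layers. Its entries are rigorous upper bounds at this size. Attainability is proved only as $d\to\infty$ with the same proportions.

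| Layer | $N$ | $k$ | $cN$ | Efficiency |
|---|---|---|---|---|
| Gated, no budget | 9,216 | 9,216 | 27,648 | 100% |
| Top-$k$ gated, 8% | 9,216 | 737 | 13,550 | 49% |
| Spark, 8% | 13,824 | 1,106 | 26,586 | 96% |
| Spark, 5% | 13,824 | 691 | 19,746 | 71% |
| Spark, 3% | 13,824 | 415 | 16,861 | 61% |

The critical fraction of active neurons is $1/12\approx8.3\%$ for Spark FFN and $1/6\approx16.7\%$ for the gated FFN. This agrees with the reported advantage of Spark FFN at 8%, and with its quality loss at 3%. However, You et al. see little change in training loss between 5% and 10%, although capacity changes over that range. The agreement is therefore suggestive. We do not prove that capacity determines language-model quality.

## 5 Discussion and Related Work

In the regime of Theorem 2.2, the cost of sparsity depends on $k/d$, while the commonly reported fraction $k/N$ plays no role. At a fixed model dimension, a layer can be widened and keep its full efficiency without activating more neurons.

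### 5.1 How much can an FFN store?

Memory capacity goes back to Cover (1965) and Baum (1988). For real scalar targets, Bubeck et al. (2020) and Madden and Thrampoulidis (2024) come within factors of about four and two of the parameter count. They subtract two nearby copies of a network, as do Zhang et al. (2021). Proposition 3.3 builds on this idea, with one reference shared by many units.

Nichani et al. (2024) and Dugan et al. (2025) construct fact-storing FFNs whose size is optimal up to logarithmic or constant factors for suitable embeddings. Barnfield et al. (2026) and Giorlandino et al. (2026) study sharp thresholds for linear memories with discrete retrieval. These results do not give the sharp dependence on an activation budget.

The closest work on the sparse side is by Sitharam et al. (2014). They identify the counting bound for dictionaries and study its tightness by rigidity theory. In that problem the coefficients are free variables. In an FFN, both the supports and the coefficients must be computed from the inputs, by weights that count toward the parameter budget.

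### 5.2 How small should experts be?

You et al. describe Spark FFN as a mixture of single-neuron experts and argue that coarser structure limits expressiveness. Theorem 2.1(b) quantifies this for storage. When $k\le d/2$, experts of width $e$ reach at most a fraction $1-e/d$ of the capacity $cN$, whatever the router. On the other hand, our construction activates whole groups of constant size on the stored inputs, so experts of that size lose nothing asymptotically.

Boix-Adsera and Rigollet (2025) prove a different benefit of fine experts, based on the number of possible active sets. Boix-Adsera (2025) shows that a hard-gated mixture with fewer than $d/2$ active neurons and sufficiently few configurations cannot approximate the identity on Gaussian inputs. That result concerns approximation over a distribution, and its $d/2$ is a sufficient condition for failure.

### 5.3 What remains open?

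Theorem 2.2 proves that suitable weights exist. It does not show that training finds them, or that recall survives input noise of constant size. Its precision overhead gives no information about 4-bit or 8-bit weights. We also do not know whether the loss of $d$ neurons in part (c) is needed to store every table.

Finally, the law concerns one layer. For a residual stack viewed as a single memory, the same count involves the total number of active neurons across layers. The threshold per layer could then be lower.

## References

- N. Barnfield, J. Kim, E. Nichani, J. D. Lee, and Y. M. Lu. Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.
- E. B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 1988.
- E. Boix-Adsera. Secret mixtures of experts inside your LLM. arXiv:2512.18452, 2025.
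- E. Boix-Adsera and P. Rigollet. The power of fine-grained experts: Granularity boosts expressivity in mixture of experts. arXiv:2505.06839, 2025.
- S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. *NeurIPS*, 2020.
- T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.
- O. Dugan, R. Garcia, R. Junkins, J. Liu, et al. Constructing efficient fact-storing MLPs for Transformers. arXiv:2512.00207, 2025.
- M. Geva, R. Schuster, J. Berant, and O. Levy. Transformer feed-forward layers are key-value memories. *EMNLP*, 2021.
- A. Giorlandino, S. Goldt, and A. Maillard. Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.
- Z. Li, C. You, S. Bhojanapalli, et al. The lazy neuron phenomenon: On emergence of activation sparsity in Transformers. *ICLR*, 2023.
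- L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *SIAM Journal on Mathematics of Data Science*, 2024. arXiv:2308.02001.
- E. Nichani, J. D. Lee, and A. Bietti. Understanding factual recall in Transformers via associative memories. Preprint, 2024.
- M. Sitharam, M. Tarifi, and M. Wang. An incidence geometry approach to dictionary learning. arXiv:1402.7344, 2014.
- C. You, K. Wu, Z. Jia, L. Chen, et al. Spark Transformer: Reactivating sparsity in FFN and attention. arXiv:2506.06644, 2025.
- J. Zhang, Y. Zhang, M. Hong, R. Sun, and Z.-Q. Luo. When expressivity meets trainability: Fewer than $n$ neurons can work. *NeurIPS*, 2021.

## Appendix A Proofs

Section A.1 proves the upper bounds. Sections A.2–A.4 prove the three propositions, and Section A.5 combines them.

### A.1 Proof of Theorem 2.1

**(b)** The vectors $v_i$ of one expert lie in an $e$-dimensional subspace. Such subspaces are covered by finitely many charts, in each of which a basis is given by $e(d-e)$ free entries. Fix the charts and the experts used by each input. The resulting tables lie in the image of a polynomial map with at most $N(d-e)+nk$ variables. This image is null if $N(d-e)+nk<nd$, and there are finitely many choices to consider.

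**(a)** If $\beta=k/d$, apply (b) with $e=1$. Otherwise $c=1+\kappa$. The table is a locally Lipschitz function of $(1+\kappa)Nd<nd$ weights, so its range is null.

**(c)** One setting of the weights serves at most a fraction $2^{-bnd}$ of the cube, and there are at most $2^{(1+\kappa)Ndb'}$ settings. This gives the first inequality.

For the second, fix the vectors $v_i$ and, for each input, a set of $k$ neurons containing its active set. There are at most $2^{Ndb'}N^{nk}$ choices. Each output now lies in a fixed $k$-dimensional subspace. In a basis matrix of that subspace, choose $k$ rows with the largest absolute determinant. By Cramer's rule, every other coordinate on the subspace is a combination of these $k$ coordinates with coefficients in $[-1,1]$.

Given the chosen coordinates of $y_j$, each other coordinate is therefore confined to an interval of length $2(k+1)2^{-b}$. Since $k+1\le N$, covering the cube requires
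$$2^{Ndb'}N^{nk}\,(N2^{-b})^{n(d-k)}\ge1.$$
Taking logarithms finishes the proof. ∎

### A.2 Proof of Proposition 3.1

Treat each idle neuron as a group of size one with $I_g=\emptyset$. Draw independent standard Gaussian vectors $\gamma_g$ and set
$$a_g=\gamma_g+\lambda\sum_{j\in I_g}\hat x_j,\qquad \lambda=10\sqrt{\log N},\qquad \xi_{gj}=\langle\gamma_g,\hat x_j\rangle.$$
We show that all claims hold together with probability $1-o(1)$. There are at most $N$ groups and $3N$ slots, and $d\ge\log^8N$.

Write $\rho=k_0/N$, $\mu=\log^{-3}N$ and $\eta=\delta/(16\sqrt{\log N})$. Since $1/N\le\rho\le\beta/2\le1/3$, we have $0.4\le z\le\sqrt{2\log N}$. Let $\Psi(t)=\Pr(\mathcal N(0,1)>t)$. The bound $|(\log\Psi)'(t)|\le t+1$ for $t\ge0$ gives
$$e^{-\delta/4}\rho\le\Psi(t)\le e^{\delta/4}\rho\qquad\text{for }|t-z|\le2\eta. \tag{A.1}$$

**Step 1: Thresholds.** Gaussian tail bounds and Bernstein's inequality show that, with probability $1-o(1)$:

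- all $\|\gamma_g\|\le N$ and all $|\xi_{gj}|\le4\sqrt{\log N}$;
- for every $j$, the numbers $\xi_{gj}$, repeated according to group sizes, have mean $O(N^{-1/3})$ and standard deviation $1+O(N^{-1/3})$.

Since $|I_g|=O(\log N)$, we get $\|a_g\|\le2N$ and
$$\langle a_g,\hat x_j\rangle=\xi_{gj}+\lambda\mathbf 1_{\{j\in I_g\}}+O(\log^{-3/2}N).$$
Each slot lies in $I_g$ for only $O(\log N)$ groups. Planting therefore changes its score vector by $O(\sqrt N\log^{-3/2}N)$ in Euclidean norm. The standard deviation is $1/\sqrt{N-1}$-Lipschitz in this norm, and the threshold (2) is $(1+z)/\sqrt{N-1}$-Lipschitz. Hence every standard deviation is $1+o(1)$, and
$$\theta_j=z+O(1/\log N)=z+o(\eta).$$
It follows that
$$\begin{aligned}&g\text{ is active on }j&&\text{if }j\in I_g\text{ or }\xi_{gj}>z+\eta,\\ &g\text{ is inactive on }j&&\text{if }j\notin I_g\text{ and }\xi_{gj}\le z-\eta.\end{aligned} \tag{A.2}$$
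This proves (ii). The probabilities in the remaining steps are computed without conditioning on the event above.

**Step 2: Margins.** Fix $g$ and $j$, and condition on the other groups. The score $y=\langle a_g,\hat x_j\rangle$ is Gaussian with variance one. As a function of $y$, the threshold has Lipschitz constant at most $(1+z)\sqrt{(m+1)/(N-1)}\le1/2$. So $|y-\theta_j|\le N^{-4}$ confines $y$ to an interval of length at most $4N^{-4}$. A union bound completes (iii).

**Step 3: Comparison with independent scores.** Fix $g$ and $h=O(\log N)$ slots. The covariance matrix of their variables $\xi_{gj}$ has eigenvalues in $[1-h\mu,1+h\mu]$. Let $f$ be their joint density, and let $f_\pm$ be the densities of $\mathcal N(0,(1\pm h\mu)I_h)$. Then
$$\Big(\frac{1-h\mu}{1+h\mu}\Big)^{h/2}f_-\le f\le\Big(\frac{1+h\mu}{1-h\mu}\Big)^{h/2}f_+. \tag{A.3}$$
Both prefactors are $1+o(1)$ because $h^2\mu=o(1)$. Also $zh\mu=o(\eta)$. By (A.1), under either $f_+$ or $f_-$, a coordinate exceeds either level $z\pm\eta$ with probability between $e^{-\delta/4}\rho$ and $e^{\delta/4}\rho$.

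**Step 4: Counts.** For fixed $j$, the number of neurons with $\xi_{gj}>z-\eta$ is a sum of independent terms bounded by $m+1$, with mean at most $e^{\delta/4}k_0$. By Chernoff's bound, it is at most $(1+\delta)k_0$ except with probability $e^{-\Omega(d)}$. Adding the $O(\log N)$ planted neurons leaves the total below $k$.

For fixed $g$, let $X$ count the slots with $\xi_{gj}>z-\eta$. Put $L=\lceil(1+2\delta)\rho n_0\rceil$ and $h=\lceil(10/\delta)\log N\rceil$. Since $\rho n_0=\Omega(d)$, we have $L-h\ge(1+\delta)\rho n_0$. Markov's inequality and Step 3 give
$$\Pr(X\ge L)\le\frac{\mathbb E\binom Xh}{\binom Lh}\le2\Big(\frac{e^{\delta/4}\rho n_0}{L-h}\Big)^h\le2e^{-\delta h/2}\le2N^{-5}.$$
By (5) and $c\beta\le\kappa$, we have $\rho n_0\le ck_0\le(1-10\delta)\kappa d$. Thus $L+|I_g|\le(1-5\delta)\kappa d$. Union bounds and (A.2) prove (i).

**Step 5: Labels.** Fix a block and a set $J$ as in (iv). For each group $g$ of the block, let $S_g=\{j\in J:\xi_{gj}>z+\eta\}$. If $|S_g|\le p$, label $g$ with a uniformly random $p$-subset of $J$ containing $S_g$, independently of the other groups.

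Fix $P$ and $j\in P$. Under $f_-$, slots enter $S_g$ independently with some probability $\rho'\in[e^{-\delta/4}\rho,\,0.6\beta]$. By symmetry, the probability that $j\in S_g$ and the label is $P$ then equals
$$\rho'\,\Pr\big(\mathrm{Bin}(\ell-1,\rho')\le p-1\big)\Big/\binom{\ell-1}{p-1}.$$
For large $\ell$ we have $p-1\ge0.8\beta\ell$. Since $\beta\ge\varepsilon$, Chebyshev's inequality makes the binomial probability at least $1-\delta/4$. By (A.3), the true probability of the event is at least $(1-\delta)\rho/\binom{\ell-1}{p-1}$.

Each such group contributes $m$ units. By (5), the expected number of these units is at least
$$(1-15\delta)\,\beta s\Big/\binom{\ell-1}{p-1}.$$
The required number is
$$s\Big/\binom\ell p=\frac p\ell\,s\Big/\binom{\ell-1}{p-1}\le(1-20\delta)\,\beta s\Big/\binom{\ell-1}{p-1}.$$
The groups are independent, so Chernoff's bound gives failure probability $e^{-\Omega(s)}$, with a constant that does not depend on $C_1$. For large $C_1$ this is at most $N^{-5}$. There are $O(N^2)$ choices of block, $J$, $P$ and $j$. A union bound and (A.2) prove (iv). ∎

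### A.3 Proof of Proposition 3.2

We use a standard quantitative form of local surjectivity.

**Lemma A.1.** *Let $\mathcal L$ be a linear map between finite-dimensional Euclidean spaces, with a linear right inverse $\mathcal L^+$ of norm at most $\Lambda$, where $\Lambda\ge1$. Let $R$ be continuous and satisfy $\|R(u)\|\le\Lambda\|u\|^2$ on the ball $\|u\|\le1/\Lambda$. If $\|y\|\le1/(4\Lambda^3)$, then $\mathcal Lu+R(u)=y$ has a solution with $\|u\|\le2\Lambda\|y\|$.*

*Proof.* The map $y'\mapsto y-R(\mathcal L^+y')$ sends the ball $\|y'\|\le2\|y\|$ into itself, since $4\Lambda^3\|y\|^2\le\|y\|$. Brouwer's theorem gives a fixed point $y'$. Take $u=\mathcal L^+y'$. ∎

**Step 1: A surjective linear map.** Let $M=mTE$ be the number of units. Let $B_*$ be the $m\times\ell$ Vandermonde matrix with nodes $1,\dots,\ell$, whose $m\times m$ minors are all nonzero. Let $B\in\mathbb R^{M\times n_0}$ be block diagonal, with a copy of $B_*$ joining the units of each group $g$ to $J_g$.

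We seek a matrix $U\in\mathbb R^{D\times M}$ in which the column $u_i$ of each unit is supported on the $s$ coordinates of its block. Consider
$$\mathcal L(A,H)=UA+HB,\qquad A\text{ admissible},\quad H\in\mathbb R^{D\times M}.$$
This map is a direct sum of maps into $\mathbb R^{s\times\ell}$, one for each pair of a block and a set $J_g$.

Fix one such pair and take the labels from (iv). Split the coordinate space of the block into $\binom\ell p$ coordinate subspaces $R_P$ of equal dimension. Give the units labelled $P$ columns in general position in $R_P$. By (iv), the columns active on $j$ then span a space containing $\bigoplus_{P\ni j}R_P$.

For this choice of columns, the summand is onto. Indeed, in the rows belonging to $R_P$, the term $HB$ can match any prescribed values on the $m$ slots of $J_g\setminus P$. After this is done for every $P$, the residual in column $j$ lies in $\bigoplus_{P\ni j}R_P$, and $UA$ can supply it.

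Thus each summand has an $s\ell\times s\ell$ minor that is a nonzero polynomial in the entries of $U$. For each block, multiply these polynomials over all $g$. Multiply also by the determinants of the $s\times s$ matrices formed by the columns of its full pages. The product is a nonzero polynomial of degree at most $N^2$, so it is nonzero at some point with coordinates in $\{0,1,\dots,N^2\}$. Fix such a point for each block.

All these minors are now nonzero integers, and they come from matrices of order $O(\log N)$ with entries at most $N^2$. By Cramer's rule, $\mathcal L$ has a moderate right inverse, and the matrix of each full page has a moderate inverse.

**Step 2: Cancelling all but the first pages.** Within a block, let $U_1,U_2,\dots$ be the matrices of its pages. Define $Z\in\mathbb R^{M\times M}$ separately on each block by
$$Z_{h,h}=I,\qquad Z_{h-1,h}=-U_{h-1}^{-1}U_h,$$
with all other entries zero. Its inverse is upper triangular, with $I$ on the diagonal and $U_h^{-1}U_{h'}$ in position $(h,h')$ for $h<h'$. Both $Z$ and $Z^{-1}$ are moderate.

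The columns of $UZ$ outside the first pages vanish. List the $D$ units of the first pages first, and split the rows of $B$ accordingly. Then
$$UZ=[G_0,\ 0],\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},$$
where $G_0\in\mathbb R^{D\times D}$ is invertible. Set
$$A_1=Z\begin{bmatrix}B_1\\0\end{bmatrix},\qquad A_2=Z\begin{bmatrix}0\\B_2\end{bmatrix}.$$
In either matrix, a column $j\in J_g$ is supported on the group $g$ and on the page before it. Both matrices are therefore admissible by (ii). Moreover,
$$UA_1=G_0B_1,\qquad UA_2=0. \tag{A.4}$$

**Step 3: Proof of (b).** The matrix $ZB=A_1+A_2$ is admissible, and
$$(U+HZ^{-1})(ZB+A)=G_0B_1+\mathcal L(A,H)+HZ^{-1}A.$$
By Lemma A.1, there is a moderate $\Lambda_1\ge1$ such that every table within entrywise distance $1/\Lambda_1$ of $G_0B_1$ has a factorization of this form with moderate factors. Multiply the left factor by $\Lambda_1$ and take $Y_0=\Lambda_1G_0B_1$. This table is supported on the slots owned by first pages.

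**Step 4: Proof of (a).** For a table $Y$, define the linear map
$$\mathcal M_Y(A,H_2,G)=UA+H_2B_2-GY,$$
where $A$ is admissible, $H_2\in\mathbb R^{D\times(M-D)}$ and $G\in\mathbb R^{D\times D}$. At $Y=B_1$ it equals $\mathcal L(A,[-G,H_2])$, so it is onto. By (A.4), its kernel there contains $(A_1,0,G_0)$.

It follows that $\det(\mathcal M_Y\mathcal M_Y^\top)$ is a nonzero polynomial in $Y$. Where it does not vanish, the orthogonal projection of $(A_1,0,G_0)$ onto $\ker\mathcal M_Y$ is a rational function of $Y$. The determinant of its last component is also rational, and is nonzero at $Y=B_1$. So for $Y$ outside a proper algebraic subset, $\mathcal M_Y$ is onto and has a kernel element whose component $G$ is invertible.

Fix such a $Y$. Apply the implicit function theorem, at that kernel element and $t=0$, to
$$\mathcal M_Y(A,H_2,G)+t\,[0,H_2]Z^{-1}A=0.$$
For small $t\ne0$, it gives a solution with $G$ still invertible. Since $UA_2=0$ and $[0,H_2]Z^{-1}A_2=H_2B_2$, this solution satisfies
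$$\big(U+t\,[0,H_2]Z^{-1}\big)(A_2+tA)=t\,GY.$$
Multiplying on the left by $(tG)^{-1}$ gives the required factorization. ∎

### A.4 Proof of Proposition 3.3

Discard the empty slots and the extra coordinates. The threshold is positively homogeneous, so $x_j$ and $\hat x_j$ have the same active set. Let $h_{gj}=\langle a_g,x_j\rangle-\theta_j$, where $\theta_j$ is now the threshold for $x_j$. By (iii) and (G),
$$\tau N^{-4}\le|h_{gj}|\le N^{O(1)}.$$
For each permitted activation and all $h>0$, both $\sigma(h)$ and $\sigma'(h)$ are at least $\min\{h,1\}^2/2$. Also, $|\sigma(h)|$, $|\sigma'(h)|$ and $|\sigma''(h)|$ are at most $2(1+h)^2$.

**Step 1: Base weights.** By (i) and $r+r'=\kappa d$, the inputs on which a group $g$ is active can be divided into two sets $S$ and $S'$ with
$$|S|\le(1-\delta)r,\qquad |S'|\le(1-\delta)r'-1.$$
By (G), each $x'_j$ with $j\in S$ is at distance at least $\tau$ from the span of $\{x'_{j'}:j'\in S'\}$. A standard Gaussian vector $w_g$ in the orthogonal complement of that span therefore satisfies, with positive probability,
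$$\|w_g\|\le N,\qquad \langle w_g,x'_j\rangle=0\ \ (j\in S'),\qquad |\langle w_g,x'_j\rangle|\ge\tau N^{-2}\ \ (j\in S).$$
Fix such a vector, and give every neuron of $g$ the weights $(a_g,w_g)$.

**Step 2: Differences of activations.** Perturb each unit $i$ by $(\Delta a_i,\Delta w_i)$, leaving the references and idle neurons fixed. Let $\phi_{ij}$ be the scalar that multiplies $v_i$ in (1) on input $q_j$. For a unit $i$ with reference $i_0$, put
$$\Phi_{ij}=\phi_{ij}-\phi_{i_0j}.$$
On a ball of radius $N^{-O(1)}$, all margins and standard deviations keep at least half of their initial size. On this ball the active sets are unchanged, $\Phi$ vanishes outside $\Omega$, and the second derivatives of $\Phi$ are bounded by $N^{O(1)}$.

At zero perturbation, $\Phi=0$. A unit and its reference have the same weights there, so the derivative of the threshold cancels in their difference. For $(i,j)\in\Omega$ with $i$ in group $g$, the derivative of $\Phi_{ij}$ is
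$$\sigma'(h_{gj})\langle w_g,x'_j\rangle\,\langle\Delta a_i,x_j\rangle+\sigma(h_{gj})\,\langle\Delta w_i,x'_j\rangle. \tag{A.5}$$
These values can be prescribed separately for each unit. First choose $\Delta w_i$ to match them on $S'$, where the first term vanishes. Then choose $\Delta a_i$ to match them on $S$. By (G) and the lower bounds above, this defines a linear right inverse of norm $N^{O(1)}$.

**Step 3: Output weights.** By Lemma A.1, some perturbation in the ball satisfies $\Phi=tA$, where $t=N^{-O(1)}/(1+\|A\|)$. For each unit $i$, let $v_i$ be the first $d$ entries of column $i$ of $V/t$. Give each reference the negative of the sum of the $v_i$ over the units of its group. Then
$$F(q_j)=\sum_{\text{units }i}v_i\,\Phi_{ij},$$
which is the required part of column $j$ of $VA$. If $V$ and $A$ are moderate, so are all the weights. ∎

### A.5 Proof of Theorem 2.2

**The inputs.** For independent Gaussian vectors in $\mathbb R^r$,
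$$\Pr\big(|\langle\hat x_j,\hat x_{j'}\rangle|>\log^{-3}N\big)\le2\exp\big(-r/(2\log^6N)\big)\le2e^{-(\log^2N)/2}.$$
Each input has norm at most $N$ except with probability $e^{-\Omega(N)}$.

Suppose that $h\le(1-\delta)r$ of the $x_j$ have least singular value below $\tau$. Then one of them is within $\tau\sqrt r\le N^{-4/\delta}$ of the span of the others. This distance is the norm of a standard Gaussian vector of dimension at least $\delta r$. The event therefore has probability at most $rN^{-4r}$, and there are at most $(3N+1)^r$ sets to consider. The same argument applies to the $x'_j$.

Hence (G) and the hypothesis of Proposition 3.1 hold with probability at least $1-1/N$. Fix inputs for which they hold.

**Part (a).** By Fubini's theorem, almost every $d\times n$ table extends to a $D\times n_0$ table outside the exceptional set of Proposition 3.2(a). Factor this extension and apply Proposition 3.3. Property (i) gives the budget $k$.

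**Part (b).** Restrict the table $Y_0$ of Proposition 3.2(b) to its first $d$ rows and the occupied slots. Any table within entrywise distance one of this restriction extends to a table within distance one of $Y_0$. By Propositions 3.2(b) and 3.3, it is stored exactly, with moderate weights and margins at least $N^{-O(1)}$.

Within distance one of these weights, the scores, thresholds and outputs are Lipschitz functions of the weights with a moderate constant. Round each weight to a multiple of $2^{-b-b_1}$, where $b_1=O(\log^2N)$ is a sufficiently large integer. The active sets do not change, and each output coordinate moves by at most $2^{-b}$. The signs and integer parts take $O(\log^2N)$ further bits. All bounds are uniform over the cube.

**Part (c).** Here no input occupies a slot owned by a first page, so the restriction of $Y_0$ is zero. The argument for (b), before rounding, stores every table with $\|Y\|_\infty\le1$ exactly. Scaling the vectors $v_i$ gives every table and leaves the active sets unchanged. ∎
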